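# Class Distribution Mismatch as Supervision: The Exact Asymptotic Minimax Risk of Federated Semi-Supervised Sparse Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated semi-supervised learning (Fed-SSL), class proportions differ between clients, and between the labeled and unlabeled data of one client. We determine how much this mismatch is worth as a source of supervision. We study $s$-sparse linear classifiers on $\mathbb R^d$, with no cluster or margin assumption, when $s\to\infty$, $d/s\to\infty$, and the amount of data is proportional to $s\log(d/s)$. The number of classes is fixed, and the learner has a labeled validation sample that grows arbitrarily slowly.

For i.i.d. clients of a fixed size, we find the exact limit of the minimax risk. The result holds for every joint law of the labels within a client, every finite bound on the feature shift, and every bound on the best error in the class. The limit is a variational formula in total correlation. It is also the worst-case limit over finite classes of a given size.

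We then treat realizable problems without feature shift and with balanced classes. With $N$ labeled examples, and $M$ unlabeled examples on many large clients with Dirichlet$(\alpha)$ class proportions, the risk is asymptotically $s\log_2(d/s)/(2(N+\rho_\alpha M))$ whenever this is at most $1/2$. The constant $\rho_\alpha$ is explicit, and $\rho_{0.1}\approx0.81$. Learners that see only the pooled data gain nothing in minimax risk from the same unlabeled examples. The results are information-theoretic: computation and communication are not restricted.

## I. Introduction

Federated learning (FL) trains one model from data held by many clients [2]. Much of its theory concerns the harm done by non-i.i.d. clients. Variance reduction [3] and normalized averaging [4] remove this harm by steering the federation toward the solution of a centralized problem.

When most examples are unlabeled, a further difficulty appears: a client's unlabeled data may contain classes for which it has no labels. Wang, Wang, Sun and Chang [1] studied this *class distribution mismatch*. They proposed a regularized pseudo-labeling objective and an algorithm, Fed-SHVR, with a convergence guarantee to stationary points. They asked how other clients can help with locally unseen classes. They also reported that accuracy on CIFAR-10 *increased* with the mismatch ratio.

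A stationarity guarantee does not say whether the unlabeled data improve the classifier. This leaves the basic statistical question open. *For a given pattern of mismatch, what is the smallest achievable classification error, and how many labels is an unlabeled example worth?*

### A. Related Works

Most Fed-SSL methods use pseudo labels or consistency losses [1], [5]. For a single i.i.d. sample, worst-case analyses suggest that unlabeled data have limited value unless the input distribution is linked to the labels [6].

Several works show that changing class proportions provide such a link.

- FedUL [7] recovers the optimal classifier from unlabeled sets that share their class-conditional laws. It needs known class proportions that form a full-rank matrix.
- Roberts et al. [8] prove identifiability with unknown proportions, under full-rank and anchor conditions.
- Louizos et al. [9] show that, under label skew, a client-prediction objective lower bounds the information that a representation has about the label.

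Related results treat grouped samples from mixtures [10], topic models [11], and labels whose correspondence with the inputs is hidden [12]. The idea that heterogeneity can supervise is therefore known. To our knowledge, its exact effect on the minimax risk has not been determined.

Sharp constants are available in some fully supervised problems. Haussler et al. [13] bound the Bayes error by half the information gain in bits. For a sparse perceptron with Gaussian inputs, recovery jumps from nothing to everything at $s\log_2(d/s)$ labels [14], [15]. Those thresholds concern one known input law. In our problem the input law and the mismatch pattern are unknown, and the hidden labels are dependent.

Our proofs draw on several established ideas. Total correlation is due to Watanabe [16], and its two-variable case is a known clustering objective [17]. The upper bound uses exponential weights [18], the method of types [19], a potential argument in the style of regularity lemmas [20], and a data-dependent cover as in [21]. The lower bound adapts arguments from channel resolvability [22], [23]. The reduction to uniform posteriors follows the study of entropy and error probability in [24].

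### B. Contributions

All limits below are taken in the regime described in the abstract.

- **Problem formulation:** We describe mismatch by an arbitrary joint law of a client's hidden labels and its side information. We allow bounded feature shift, overlapping classes and model misspecification.
- **Algorithm design:** We give a procedure that finds a representation of bounded size, given which a target hypothesis has little total correlation left. Its guarantee holds for every finite class, and $\log|\mathcal H|$ enters with coefficient exactly one. It knows neither the class proportions nor the input law.
- **Minimax analysis:** We prove a matching lower bound for sparse linear classifiers, and so obtain the exact limiting risk (Theorem 1). No rank or anchor condition is needed. For large clients, in the realizable case without feature shift, the limit is the value of a linear program (Theorem 2).
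- **Consequences:** In that case, and if the labeled and unlabeled data have the same overall class frequencies, pooled learners gain nothing in minimax risk from unlabeled data (Theorem 3). This covers learners determined by the objective of [1] with equal client sizes and weights. We also compute the threshold for beating chance and the Dirichlet exchange rate.

**Synopsis:** Section II defines the model and the risk formula. Section III presents the algorithm, and Section IV states the theorems. Section V evaluates the formula in examples, and Section VI concludes. The proofs are in the appendices.

## II. Problem Formulation

Logarithms are natural unless a base is shown. We write $H$ for entropy and $h_2$ for the binary entropy function.

### A. Data Model

Fix the number of classes $C\ge2$, the client size $m\ge1$, and a finite set $\mathcal Z$. A client is a random triple $(Z,X,Y)$, with inputs $X=(X_1,\dots,X_m)$, labels $Y\in[C]^m$, and side information $Z\in\mathcal Z$. The learner observes $(Z,X)$ for each of $K$ i.i.d. clients.

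The law $Q$ of $(Z,Y)$ is the *mismatch pattern*. Two cases illustrate it.

- If $Z=(Y_1,\dots,Y_{m_L})$, each client has $m_L$ labeled and $m-m_L$ unlabeled examples. The classes in the two parts may be related in any way.
- If $m=1$, and $Z$ consists of a silo index and possibly the label, the model describes $K$ records spread over a fixed number of silos.

For a sequence $U=(U_1,\dots,U_m)$, let $\bar U=U_I$. Here $I$ is uniform on $[m]$, independent of the client, and common to all sequences. The test law is that of $(\bar X,\bar Y)$, and
$$\operatorname{err}(f)=\Pr(f(\bar X)\ne\bar Y).$$
Let $p$ be the law of $\bar Y$. We assume that every $p_c$ is positive.

Let $P_c$ be the law of $\bar X$ given $\bar Y=c$. The *feature shift* is
$$\Delta=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid Z,Y)\,\big\|\,P_{Y_1}\otimes\cdots\otimes P_{Y_m}\big).$$
Thus $\Delta=0$ is the usual label-skew model, in which clients share the class-conditional laws.

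Unlabeled data may reveal the classes without revealing their names. The learner therefore also receives a *validation sample* of $n$ independent copies of $(\bar X,\bar Y)$. Its size will be negligible compared with the complexity of the model.

### B. The Risk Formula

For finite-valued sequences $U,V$ of length $m$, define the conditional total correlation
$$
\begin{aligned}
T(U\mid V)&=mH(\bar U\mid\bar V)-H(U\mid V,Z)\\
&=\mathbb E\,\mathrm{KL}\Big(\mathrm{law}(U\mid V,Z)\,\Big\|\,\bigotimes_{i=1}^m\mathrm{law}(\bar U\mid\bar V=V_i)\Big).
\end{aligned}\tag{1}
$$
We write $T(U)$ when $V$ is constant. The quantity (1) is nonnegative. It vanishes exactly when, given $(V,Z)$, the $U_i$ are generated independently from the $V_i$ by one common channel. It is at most $m\log a$ if the $U_i$ lie in an alphabet of size $a$. It obeys the chain rule
$$T(U,U'\mid V)=T(U\mid V)+T(U'\mid U,V).\tag{2}$$

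Inside $T$, a finite-valued map $w$ on the input space stands for $(w(X_1),\dots,w(X_m))$, evaluated on a fresh client. Data processing and (2) give
$$T(w\mid Y)\le\Delta,\qquad T(w)\le T(Y)+T(w\mid Y)\le m\log C+\Delta.\tag{3}$$

Let $e(W)=\min_g\Pr(g(\bar W)\ne\bar Y)$ be the Bayes error given $\bar W$. Define
$$
\boxed{\ \varphi_Q(t,\delta,\beta)=\sup\Big\{e(W):\ T(A\mid W)\le t,\ \ T(A,W\mid Y)\le\delta,\ \ \Pr(\bar A\ne\bar Y)\le\beta\Big\}.\ }\tag{4}
$$
The supremum is over all laws of $(Z,Y,A,W)$ with $(Z,Y)\sim Q$, $A\in[C]^m$, and $W$ a finite-valued sequence of length $m$.

One can read $A$ as the predictions of a good hypothesis, and $W$ as what the learner already knows about each input. Then $T(A\mid W)$ is the evidence for that hypothesis that one more client supplies.

We call $S$ a *list variable* if each $S_i$ is a nonempty subset of $[C]$ and $\bar Y$ is uniform on $\bar S$ given $\bar S$. In that case $e(S)=\mathbb E[1-1/|\bar S|]$.

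**Property 1.** *(a) The function $\varphi_Q$ is nondecreasing and continuous in $t\in(0,\infty)$.*

*(b) For every $W$ there is a list variable $S$ with*
$$e(S)=e(W),\qquad T(Y\mid S)\le T(Y\mid W),\qquad T(S\mid Y)\le T(W\mid Y).$$
*Hence, for $\beta=0$, (4) is a finite-dimensional maximization over list variables.*

*Proof.* See Appendix A. ∎

## III. Proposed Fed-TC Algorithm

We describe the algorithm for a finite class $\mathcal H$ of classifiers. It takes a tolerance $\eta\in(0,1)$ and a bound $\Gamma>0$ on total correlation. Put
$$\varepsilon=\eta/5,\qquad R=\lceil\Gamma/\varepsilon\rceil,\qquad L=\big\lceil\varepsilon^{-1}(m\log C+1)\log(2/\eta)\big\rceil.$$

**Client update:** Clients are processed in blocks. For a map $g$, a block reports the histogram of its patterns $(Z,g(X_1),\dots,g(X_m))$. Let $\hat T(g)$ be the value of $T(g)$ under this empirical law.

For an integer $a$, choose a block size $B=B(a)$ such that, for every client law and every $g$ with at most $Ca$ values,
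$$\mathbb E\hat T(g)\ge T(g)-\varepsilon,\qquad \frac{|\mathcal Z|(Ca)^m\log(B+1)+1}{B}\le\varepsilon.\tag{5}$$
Such a $B$ exists because $T$ is uniformly continuous on a finite-dimensional simplex.

**Server update:** The server makes $R$ passes over the same clients. In each pass it keeps exponential weights on $\mathcal H$, and enlarges the current representation with hypotheses sampled from these weights.

> **Algorithm 1: Fed-TC**
>
> 1. Let $w^0_1,\dots,w^0_K$ be constant maps, and let $a_0=1$.
> 2. For each pass $r=0,\dots,R-1$, set $B=B(a_r)$, $\ell=(Ca_r)^{2mB}$ and $a_{r+1}=a_rC^\ell$. Form $J=\lfloor K/B\rfloor$ consecutive blocks of $B$ clients. Let $\mu_1$ be uniform on $\mathcal H$. For $j=1,\dots,J$:
>    - **Server:** Set $u_j=w^r_{k_j}$, where $k_j$ is uniform in block $j-1$. For $j=1$, let $u_1$ be constant.
>    - **Server:** Draw $h_1,\dots,h_\ell$ independently from $\mu_j$. Put $v_j=(u_j,h_1,\dots,h_\ell)$, and set $w_k^{r+1}=v_j$ for every $k$ in block $j$.
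>    - **Clients of block $j$:** Report the histogram for $g=(h,u_j)$, for every $h\in\mathcal H$.
>    - **Server:** Set $\mu_{j+1}(h)\propto\mu_j(h)\exp\big(B\,\hat T_j(h,u_j)\big)$.
>
>    For clients outside all blocks, let $w_k^{r+1}$ be constant.
> 3. Draw $L$ pairs $(r,k)$ independently and uniformly from $\{0,\dots,R-1\}\times[K]$. Let $\mathcal W$ consist of the corresponding maps $w^r_k$.
> 4. Among all classifiers $g\circ w$ with $w\in\mathcal W$, output one with the least validation error.

**Lemma 1.** *There is a constant $K_0=K_0(\eta,\Gamma,m,C,|\mathcal Z|)$ with the following property. Let $K\ge K_0$, let $\mathcal H$ be finite, and suppose that $T(w)\le\Gamma$ for every finite-valued map $w$. Then, for each fixed $h^\star\in\mathcal H$, with probability at least $1-\eta$,*
$$\min_{w\in\mathcal W}T(h^\star\mid w)\le\frac{\log|\mathcal H|}{K}+\eta.$$

*Proof.* See Appendix B. ∎

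**Remark 1.** Three features make the constant exact. The block score is valid whatever the marginal law of $h(\bar X)$, so these marginals need not be estimated uniformly over $\mathcal H$. The map $w_k^r$ depends only on clients before $k$, so all passes can reuse the data. Finally, the number of candidates in Step 4 does not depend on $\mathcal H$ or $K$, so any diverging validation size suffices.

## IV. Minimax Analysis

### A. Assumptions

Let $\mathrm{Lin}(s,d)$ be the class of maps $x\mapsto\arg\max_c\langle\theta_c,x\rangle$ on $\mathbb R^d$, where $\theta_1,\dots,\theta_C$ are supported on a common set of at most $s$ coordinates. Ties go to the smallest index. For this class we always take
$$b=s\log(d/s),\qquad s\to\infty,\qquad d/s\to\infty.$$
For a finite class, $b$ denotes an upper bound on $\log|\mathcal H|$.

**Assumption 1.** The feature shift satisfies $\Delta\le\delta<\infty$.

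**Assumption 2.** Some $h^\star\in\mathcal H$ has $\operatorname{err}(h^\star)\le\beta$.

**Assumption 3.** The objects $C,m,\mathcal Z,Q,\delta,\beta$ are fixed. Moreover $b\to\infty$, $b/K\to t\in(0,\infty)$, $n\to\infty$, and $n=o(b)$.

The minimax risk is
$$\mathcal R(\mathcal H)=\inf_{\hat f}\ \sup\ \mathbb E\operatorname{err}(\hat f).$$
The supremum is over all client laws with $(Z,Y)\sim Q$ that satisfy Assumptions 1 and 2. The learner $\hat f$ may be randomized, may know $Q$, and may output any classifier.

### B. The Exact Minimax Risk

**Theorem 1.** *Under Assumptions 1–3,*
$$\mathcal R(\mathrm{Lin}(s,d))\longrightarrow\varphi_Q(t,\delta,\beta).$$
*Every sequence of finite classes with $\log|\mathcal H|\le b$ satisfies $\limsup\mathcal R(\mathcal H)\le\varphi_Q(t,\delta,\beta)$, and some such sequence attains this limit. The learners that give the upper bounds do not use $Q$ or $\beta$.*

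*Proof.* See Appendix C. ∎

### C. Large Clients

We next let the client sizes grow, and take $\delta=\beta=0$.

**Assumption 4.** All examples are independent, and an example of class $c$ has law $P_c$. Some $h^\star\in\mathcal H$ satisfies $P_c(h^\star=c)=1$ for every $c$. There are $N$ labeled examples with prescribed labels, stored anywhere. Client $k\in[K]$ has $M_k$ unlabeled examples with law $\sum_c\pi_{k,c}P_c$, and $M=\sum_kM_k$.

Assign the vector $\pi_k$ to each unlabeled example of client $k$, and the $c$-th unit vector to each labeled example of class $c$. As $b\to\infty$, assume the following.

1. $b/(N+M)\to t\in(0,\infty)$.
2. The empirical law of the $N+M$ assigned vectors converges weakly to a law $G$, whose mean $p$ has positive entries.
3. All but $o(b)$ unlabeled examples lie on clients of size at least $m_b$, where $m_b/\log(K+2)\to\infty$.
4. Test and validation examples have class prior $p$, and $n\to\infty$, $n=o(b)$.

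The supremum in the minimax risk is now over the laws $P_c$.

For $\pi\sim G$, put $\gamma_c=\pi_c/p_c$. For a nonempty $S\subseteq[C]$, let $\gamma_S$ be the average of $\gamma_c$ over $c\in S$, and set
$$I_S=\frac1{|S|}\sum_{c\in S}\mathbb E\Big[\gamma_c\log\frac{\gamma_c}{\gamma_S}\Big].$$
Define the linear program
$$\varphi_G(t)=\max_{\nu\ge0}\Big\{\sum_S\nu_S\Big(1-\frac1{|S|}\Big):\ \sum_S\nu_SI_S\le t,\ \ \sum_{S\ni c}\frac{\nu_S}{|S|}=p_c\ \ \forall c\Big\}.\tag{6}$$

**Theorem 2.** *Under Assumption 4, $\mathcal R(\mathrm{Lin}(s,d))\to\varphi_G(t)$. The limit is the same whether or not the learner knows the proportions $\pi_k$.*

*Proof.* See Appendix D. ∎

### D. Pooled Learners

A learner is *pooled* if it sees only the validation sample, the unordered collection of labeled pairs, and the unordered collection of unlabeled inputs. Let $\varphi_{\rm lab}$ denote (6) with $I_S=\log|S|$. By Theorem 2 with $M=0$, it is the limiting risk from labeled data alone.

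**Theorem 3.** *Let the labels of $N$ labeled and $M$ unlabeled examples have any joint law whose class counts are $Np+o_P(b)$ and $Mp+o_P(b)$, respectively. Suppose that $N+M=O(b)$, $n=o(b)$, and $b/N\to\tau\in(0,\infty]$. Given the labels, let the inputs be independent with laws $P_c$. Let test and validation examples have class prior $p$.*

*Then every pooled learner has worst-case risk at least $\varphi_{\rm lab}(\tau)-o(1)$, where the worst case is over the laws $P_c$ realizable by $\mathrm{Lin}(s,d)$.*

*Proof.* See Appendix E. ∎

**Remark 2.** Suppose that all clients have the same labeled size, the same unlabeled size, and equal weights. Then the objective of [1], with its confidence penalty averaged over the unlabeled examples, depends only on the pooled data. Theorem 3 applies to every learner determined by this objective, whatever its model or regularization weights. It does not cover the iterates of Fed-SHVR, which can depend on the partition. In the minimax sense, exact agreement with such a centralized objective discards the whole value of the unlabeled data.

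## V. Explicit Results

**Example 1 (Dirichlet partitions).** In Theorem 2, let $K\to\infty$, let the clients have equal sizes, and draw the $\pi_k$ independently from $\mathrm{Dir}(\alpha,\dots,\alpha)$. Let the labeled data be balanced overall, and let $N/(N+M)\to\lambda$. Then, for almost every sequence of proportions,
$$\boxed{\ \mathcal R(\mathrm{Lin}(s,d))=(1+o(1))\,\frac{s\log_2(d/s)}{2\,(N+\rho_\alpha M)},\qquad \rho_\alpha=1-\frac{\psi(2\alpha+1)-\psi(\alpha+1)}{\log2},\ }\tag{7}$$
provided that the limit of the right side is at most $1/2$. Here $\psi$ is the digamma function. One unlabeled example is thus worth $\rho_\alpha$ labels, for every fixed $C$.

| $\alpha$ | $\to0$ | $0.1$ | $0.5$ | $1$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\rho_\alpha$ | $1$ | $0.806$ | $0.443$ | $0.279$ | $0$ |

To prove (7), take $|S|=j\ge2$ and $c\in S$. After the Dirichlet law is weighted by $\gamma_c$, the ratio $\pi_c/\sum_{c'\in S}\pi_{c'}$ has law $\mathrm{Beta}(\alpha+1,(j-1)\alpha)$. Hence $I_S=I_j$, where
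$$I_j=\lambda\log j+(1-\lambda)\big(g(\alpha)-g(j\alpha)\big),\qquad g(x)=\psi(x+1)-\log x.$$
Binet's formula gives
$$g(x)=\int_0^\infty k(u)e^{-xu}\,du,\qquad k(u)=\frac1u-\frac1{e^u-1}.$$
The function $k$ decreases, because $k'(u)=-u^{-2}+(2\sinh(u/2))^{-2}<0$. For independent standard exponential variables $E_1,E_2$,
$$\frac{g(\alpha)-g(j\alpha)}{1-1/j}=\frac1\alpha\,\mathbb E\,k\Big(\frac{E_1+E_2/j}{\alpha}\Big).$$
This increases with $j$, and so does $(\log j)/(1-1/j)$. Therefore $1-1/j\le I_j/(2I_2)$, which gives $\varphi_G(t)\le t/(2I_2)$. For $t\le I_2$, a mixture of uniformly chosen singletons and pairs attains this bound. Finally, $I_2=(\lambda+(1-\lambda)\rho_\alpha)\log2$, and (7) follows.

**Example 2 (The threshold for beating chance).** In Theorem 1, let $p$ be uniform and $\beta=0$. For every finite $\delta$,
$$\varphi_Q(t,\delta,0)<1-\frac1C\quad\Longleftrightarrow\quad t<T(Y)=m\log C-H(Y\mid Z).$$
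Learning therefore starts at $K\sim b/T(Y)$ clients, and feature shift does not move this threshold.

Indeed, if $t\ge T(Y)$, a constant $W$ is feasible. Conversely, every feasible $W$ satisfies $t\ge mH(\bar Y\mid\bar W)-H(Y\mid Z)$. By Jensen's inequality,
$$1-e(W)\ge e^{-H(\bar Y\mid\bar W)}\ge C^{-1}e^{(T(Y)-t)/m}.$$

**Example 3 (Two unlabeled examples per client).** Let $C=m=2$ and $\delta=\beta=0$, with no side information. Let the two labels be uniform and agree with probability $q\ne1/2$. Then $T(Y)=T_0=\log2-h_2(q)$.

A feasible list variable erases each label independently with some probability $\epsilon$. It has error $\epsilon/2$ and $T(Y\mid S)=(1-(1-\epsilon)^2)T_0$. Hence
$$\varphi_Q(t,0,0)=\tfrac12\Big(1-\sqrt{1-t/T_0}\Big),\qquad t\le T_0.$$
The risk leaves chance with a square-root singularity. Unlike (6), it is not concave in $t$.

**Example 4 (The mismatch ratio).** This example idealizes the CIFAR-10 design of [1]. In Theorem 2, let $C=10$, and let the labeled data be balanced overall. Each client has labels for six classes, and all six-class sets carry equal shares of the unlabeled data. A fraction $\varrho$ of a client's unlabeled law is spread evenly over the other four classes, and the rest evenly over the six.

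The unlabeled contribution to each $I_S$ is nonnegative, convex in $\varrho$, and zero at $\varrho=0.4$. The limiting risk is therefore nonincreasing in $\varrho$ on $[0.4,1]$. Taking $S=[C]$ shows that it beats chance exactly when
$$\lim\frac{N\log10+M\,\mathrm{kl}(\varrho\,\|\,0.4)}{b}>1,$$
where $\mathrm{kl}$ is binary relative entropy. This is a statement about optimal learners, and we do not claim that it explains the behavior of Fed-SHVR.

**Example 5 (Feature shift).** Let $m=1$, $C=2$ and $\beta=0$. Let the silo $Z$ be uniform on $\{1,2\}$, with $\Pr(Y=Z\mid Z)=q\in(1/2,1)$.

For list variables, the constraints in (4) read
$$\mathbb E\log|S|-H(Y\mid S,Z)\le t,\qquad H(Z\mid Y)-H(Z\mid Y,S)\le\delta.$$
Both are convex in the joint law, so we may symmetrize over the two classes. Let $\epsilon=\Pr(|S|=2)$. Let $q'$ and $q''$ be the probabilities of $Y=Z$ given $|S|=2$ and given $|S|=1$. The limiting risk is the largest $\epsilon/2$ subject to $\epsilon q'+(1-\epsilon)q''=q$ and
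$$\epsilon\,\mathrm{kl}(q'\|\tfrac12)\le t,\qquad \epsilon\,\mathrm{kl}(q'\|q)+(1-\epsilon)\,\mathrm{kl}(q''\|q)\le\delta.$$
As $t\to0$, the risk tends to a floor, which is $(1+o(1))\,\delta/(2\,\mathrm{kl}(\tfrac12\|q))$ as $\delta\to0$.

## VI. Conclusion

We have determined the limiting minimax risk of Fed-SSL for sparse linear classifiers, and for worst-case finite classes, when the amount of data is proportional to the model complexity. Total correlation measures the supervision supplied by mismatch. The same functional measures the damage done by feature shift.

The results have three limits. They do not give the rate when the risk tends to zero. The lower bound is not claimed for every hypothesis class. Fed-TC enumerates the class and has very large constants, so whether the same risks can be reached with little computation or communication remains open.

## Appendix A: Proof of Property 1

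(a) Monotonicity is clear. Take a feasible law and $\zeta\in(0,1)$. Form $W'$ from $W$ by revealing each $A_i$ independently with probability $\zeta$. The reveal flags are i.i.d. and independent of the client, so
$$T(A,W'\mid Y)=T(A,W\mid Y),\qquad e(W')\ge(1-\zeta)e(W).$$

Let $\kappa(a|w)=\Pr(\bar A=a\mid\bar W=w)$. Given the revealed set $F$, the divergence in (1) for $T(A\mid W')$ equals
$$\mathbb E\log\frac{\Pr(A_{F^c}\mid A_F,W,Z)}{\prod_{i\notin F}\kappa(A_i|W_i)}.$$
By the chain rule for relative entropy, this is at most $T(A\mid W)$. It is zero when $F=[m]$. Hence
$$\varphi_Q((1-\zeta^m)t,\delta,\beta)\ge(1-\zeta)\,\varphi_Q(t,\delta,\beta).$$
Together with monotonicity, this gives continuity from both sides at each $t>0$.

(b) Now let $\kappa(c|w)=\Pr(\bar Y=c\mid\bar W=w)$. Independently for each $i$, draw $U_i$ uniformly from $(0,\kappa(Y_i|W_i))$, and put
$$S_i=\{c:\kappa(c|W_i)>U_i\}.$$
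Given $\bar W=w$, the pair $(\bar Y,\bar U)$ is uniform on $\{(c,u):0<u<\kappa(c|w)\}$. Thus $\bar Y$ is uniform on $\bar S$ given $(\bar W,\bar S)$, and
$$\mathbb E\big[1/|\bar S|\,\big|\,\bar W=w\big]=\max_c\kappa(c|w).$$
So $S$ is a list variable, and $e(S)=e(W)$.

By construction $T(S\mid Y,W)=0$. The chain rule (2) then gives
$$T(S\mid Y)\le T(W,S\mid Y)=T(W\mid Y),\qquad T(Y\mid W,S)\le T(Y,S\mid W)=T(Y\mid W).$$
Finally, $H(\bar Y\mid\bar S)=H(\bar Y\mid\bar W,\bar S)$ and $H(Y\mid S,Z)\ge H(Y\mid W,S,Z)$. Therefore $T(Y\mid S)\le T(Y\mid W,S)$.

The proof of (b) does not require $Z$ to be finite-valued. ∎

## Appendix B: Proof of Lemma 1

Put $\tau=K^{-1}\log|\mathcal H|$. We may assume $\tau\le m\log C$, since otherwise the claim is trivial. Below, $o_P(1)$ refers to $K\to\infty$ and is uniform over $\mathcal H$, $h^\star$ and the client law. By induction on $r$, the map $w_k^r$ depends only on clients $1,\dots,k-1$ and on the algorithm's random seeds.

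Fix a pass $r$. Write $a=a_r$ and $\chi=|\mathcal Z|(Ca)^m$. For a map $g$ with at most $Ca$ values, define the block score
$$\sigma(g)=(B+1)^{-\chi}\exp(B\hat T(g)).$$
Since $0\le\hat T(g)\le m\log(Ca)$, all scores lie in $[\sigma_0,\sqrt\ell\,\sigma_0]$, where $\sigma_0=(B+1)^{-\chi}$.

**Step 1: the score has null expectation at most one.** Under the *null law*, $Z$ keeps its marginal, and $X_1,\dots,X_m$ are independent copies of $\bar X$, independent of $Z$. Let $P^0$ be the resulting law of a pattern.

For an empirical pattern law $\hat P$, the value $\hat T(g)$ is the minimum of $\mathrm{KL}(\hat P\|P_1\otimes P_2^{\otimes m})$ over all laws $P_1,P_2$. Hence $\hat T(g)\le\mathrm{KL}(\hat P\|P^0)$.

There are at most $(B+1)^\chi$ empirical laws, and each has null probability at most $\exp(-B\,\mathrm{KL}(\hat P\|P^0))$ [19, Ch. 11]. Therefore
$$\mathbb E_0\,\sigma(g)\le1.\tag{8}$$

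**Step 2: a mixture with a high score gives an informative representation.** For a fixed map $u$ and a law $\mu$ on $\mathcal H$, let
$$\Psi(u,\mu)=\mathbb E\log\sum_h\mu(h)\sigma(h,u),$$
where the expectation is over a fresh block with the true law. Draw $h_1,\dots,h_\ell$ independently from $\mu$, and put
$$v=(u,h_1,\dots,h_\ell),\qquad \hat\sigma=\frac1\ell\sum_{i=1}^\ell\sigma(h_i,u).$$

For fixed $h_1,\dots,h_\ell$, the score $\hat\sigma$ is a function of the block's $v$-patterns. The divergence between the true and null laws of these patterns is $B\,T(v)$. The variational inequality
$$\mathbb E_P\log f\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}f$$
and (8) give $\mathbb E\log\hat\sigma\le B\,T(v)$.

For a fixed block, $\hat\sigma$ has variance at most $\sigma_0^2$ over the draws of the $h_i$. Also $(\log)''\ge-\sigma_0^{-2}$ on the range of the scores. By Taylor's theorem, the mean of $\log\hat\sigma$ is at least $\log\sum_h\mu(h)\sigma(h,u)-1/2$. Combining the two bounds gives
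$$\mathbb E_{h_1,\dots,h_\ell}\,T(v)\ge\frac{\Psi(u,\mu)-1}{B}.\tag{9}$$

Write $\Psi(u,h^\star)$ for the value at the point mass on $h^\star$. By (5),
$$\frac{\Psi(u,h^\star)-1}{B}\ge T(h^\star,u)-2\varepsilon.\tag{10}$$

**Step 3: one pass.** Let $\sigma_j$ be the score on block $j$. The normalizing constants of the weights telescope:
$$\sum_j\log\sum_h\mu_j(h)\sigma_j(h,u_j)=\log\Big(\frac1{|\mathcal H|}\sum_h\prod_j\sigma_j(h,u_j)\Big)\ge\sum_j\log\sigma_j(h^\star,u_j)-\log|\mathcal H|.$$
Given the seeds, $(u_j,\mu_j)$ depends only on earlier blocks. The log scores are bounded by a constant. Azuma's inequality therefore gives
$$\frac1{JB}\sum_j\Psi(u_j,\mu_j)\ge\frac1{JB}\sum_j\Psi(u_j,h^\star)-\tau-o_P(1).\tag{11}$$

The hypotheses sampled in this pass do not affect its weights. Given all the pairs $(u_j,\mu_j)$, the variables $T(v_j)\in[0,\Gamma]$ are therefore independent. From (9)–(11) and Hoeffding's inequality,
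$$\frac1J\sum_jT(v_j)\ge\frac1J\sum_jT(h^\star,u_j)-\tau-2\varepsilon-o_P(1).\tag{12}$$

Given the maps $w^r_k$, the indices $k_j$ are independent and uniform in their blocks. These blocks cover all but at most $2B$ clients. Hence
$$\frac1J\sum_jT(h^\star,u_j)=\frac1K\sum_kT(h^\star,w_k^r)+o_P(1).$$

Put $\Phi_r=K^{-1}\sum_kT(w^r_k)$. The left side of (12) is $\Phi_{r+1}+o(1)$. By (2), for large $K$, with probability at least $1-\eta/2$, all $R$ passes satisfy
$$\Phi_{r+1}-\Phi_r\ge\frac1K\sum_kT(h^\star\mid w^r_k)-\tau-3\varepsilon.$$

**Step 4: summing over the passes.** Since $\Phi_0=0$ and $\Phi_R\le\Gamma\le R\varepsilon$,
$$\frac1{RK}\sum_{r=0}^{R-1}\sum_{k=1}^KT(h^\star\mid w_k^r)\le\tau+4\varepsilon.$$
The terms are nonnegative. By Markov's inequality, the fraction of terms that are at most $\tau+5\varepsilon=\tau+\eta$ is at least
$$\frac{\varepsilon}{\tau+5\varepsilon}\ge\frac{\varepsilon}{m\log C+1}.$$
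The $L$ sampled pairs miss all such terms with probability at most $\eta/2$. ∎

## Appendix C: Proof of Theorem 1

### A. Auxiliary Lemmas

**Lemma 2.** *Let $h^\star\in\mathrm{Lin}(s,d)$, $\Delta\le\delta$, and $b/K\to t\in(0,\infty)$. Using $o(K)$ clients, one can construct a finite class on which Steps 1–3 of Algorithm 1, run on the other clients, give*
$$\min_{w\in\mathcal W}T(h^\star\mid w)\le t+2\eta$$
*with probability at least $1-\eta-o(1)$. This holds uniformly in $h^\star$ and the client law.*

*Proof.* Take one random input from each of $n_1=\lceil\sqrt{sb}\rceil=o(K)$ clients. These inputs are independent copies of $\bar X$. For each support of size $s$, keep one classifier for each labeling that classifiers with this support induce on these inputs.

A labeling is determined by fewer than $C^2$ homogeneous halfspaces in $\mathbb R^s$. By Sauer's lemma, the resulting class $\mathcal H'$ satisfies
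$$\log|\mathcal H'|\le s\log(ed/s)+sC^2\log(en_1/s)=(1+o(1))b.$$

The same count bounds the growth function of the sets $\{h\ne h^\star\}$, where $h$ ranges over one fixed support of size $s$ containing that of $h^\star$. Since $n_1/s\to\infty$, the logarithm of this growth function at $2n_1$ is $o(n_1)$. By the Vapnik–Chervonenkis theorem [25], the empirical frequencies of these sets converge uniformly to their probabilities, at a distribution-free rate. The representative $h'\in\mathcal H'$ of $h^\star$ therefore satisfies
$$\epsilon':=\Pr(h'(\bar X)\ne h^\star(\bar X))=o_P(1).$$

Apply Fano's inequality to both terms of (1), and use the concavity of $h_2$. For every $w$, this gives
$$|T(h'\mid w)-T(h^\star\mid w)|\le2m\big(h_2(\epsilon')+\epsilon'\log C\big).$$
Now condition on the $n_1$ inputs, and apply Lemma 1 to $h'$. By (3), we may take $\Gamma=m\log C+\delta$. ∎

We next construct the hard instances. Fix a finite *test law* for a single triple $(Y,A,W)$, and let $\kappa(a|w)$ be its conditional law of $A$ given $W$. Put
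$$s'=s-C,\qquad D=\lfloor(d-C)/s'\rfloor,\qquad\Theta=[D]^{s'}.$$
Then $\log|\Theta|=(1+o(1))b$. Also $\log|\Theta|\le b$ eventually, because $x\log(d/x)$ increases for $x\le d/e$.

An input consists of offsets $o\in\mathbb R^C$ and an array $\xi\in[0,1]^{s'\times D}$, padded with zeros. For $\theta\in\Theta$, define
$$h_\theta(o,\xi)=\arg\max_{c\in[C]}\Big\{o_c+c\sum_{l=1}^{s'}\xi_{l,\theta_l}\Big\}.$$
This classifier belongs to $\mathrm{Lin}(s,d)$.

For each $w$, choose $0=q_0\le q_1\le\dots\le q_C=s'$ so that a sum of $s'$ independent uniform variables on $[0,1]$ lies in $(q_{c-1},q_c)$ with probability $\kappa(c|w)$. Put $o_c(w)=-\sum_{c'<c}q_{c'}$. The score of class $c+1$ minus that of class $c$ is $\sum_l\xi_{l,\theta_l}-q_c$. Thus, for uniform $\xi$, the prediction $h_\theta(o(w),\xi)$ has law $\kappa(\cdot|w)$, for every $\theta$.

The *$\theta$-channel* maps $(A,W)$ to $X=(o(W),\xi)$, where $\xi$ is uniform conditioned on $h_\theta(X)=A$.

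A *design* is the law of a finite-valued object $(V,(A_i)_i)$, where $i$ indexes the training inputs, $V$ determines the $W_i$, and $\kappa(A_i|W_i)>0$. It does not depend on $\theta$. Each $X_i$ is drawn independently from $(A_i,W_i)$ through the $\theta$-channel, and the learner observes $V$ and all the $X_i$. The test input is drawn through the same channel from an independent test triple.

A design is *simple* if it consists of $O(b)$ independent units $(V_u,A_u)$, each with at most $m$ inputs whose $W_i$ are determined by $V_u$. Its *information* is $\sum_u\mathbb E\log f_u(V_u,A_u)$, where
$$f_u(V_u,a)=\frac{\Pr(A_u=a\mid V_u)}{\prod_{i\in u}\kappa(a_i|W_i)}.$$

**Lemma 3.** *Fix $\gamma\in(0,1)$. Suppose that the probability mass function of a design is at most $e^{o(b)}$ times that of a simple design with information at most $(1-\gamma)b$. Then, for $\theta$ uniform on $\Theta$, every learner has average test error at least $e(W)-o(1)$.*

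*Proof.* Let $P_\theta$ and $P'_\theta$ be the laws of the observations under the given design and the simple design. Then $P_\theta\le e^{o(b)}P'_\theta$. Let $P'_0$ be the law under which $V$ follows the simple design and all arrays are independent and uniform. We have
$$L_\theta:=\frac{dP'_\theta}{dP'_0}=\prod_uf_u\big(V_u,(h_\theta(X_i))_{i\in u}\big).$$
Each factor is at most a constant $F$, which depends only on $\kappa$ and $m$.

Let $\mathrm{ov}(\theta,\theta')$ be the fraction of coordinates at which $\theta$ and $\theta'$ agree. Fix $\omega\in(0,1)$, and put $\zeta=\omega\gamma/10$.

*Step 1: a part of $\theta$ carries at most its share of the information.* Work under $P'_\theta$. Call $(\xi_{i,l,\theta_l})_i$ the $l$-th *planted column*. For $\Lambda\subseteq[s']$, let $L_\Lambda=\prod_uL_{\Lambda,u}$ be the density, relative to $P_0'$, of $V$ together with the planted columns in $\Lambda$.

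Given $V_u$, the planted columns of unit $u$ are exchangeable and have a bounded density on a unit cube. Their divergence from the uniform law is minus their differential entropy. Han's inequality states that the entropy per coordinate, averaged over subsets of a given size, is nonincreasing in that size [19, Sec. 17.6]. Hence
$$\mathbb E\log L_\Lambda\le\frac{|\Lambda|}{s'}\sum_u\mathbb E\log f_u\le\frac{|\Lambda|}{s'}(1-\gamma)b.$$

The variables $\log L_{\Lambda,u}$ are independent, have nonnegative means, and are at most $\log F$. Their second moments equal $\mathbb E_{P'_0}[L_{\Lambda,u}\log^2L_{\Lambda,u}]$, which is bounded. Apply the one-sided Bernstein inequality and a union bound over the $2^{s'}=e^{o(b)}$ subsets. With probability $1-e^{-\Omega(b)}$,
$$\log L_\Lambda\le\frac{|\Lambda|}{s'}(1-\gamma)b+\zeta b\qquad\text{for all }\Lambda.\tag{13}$$

*Step 2: the posterior has vanishing overlap with $\theta$.* Put
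$$\Xi_\theta=\frac1{|\Theta|}\sum_{\theta':\ \mathrm{ov}(\theta,\theta')\ge\omega}L_{\theta'}.$$
Under $P'_\theta$, condition on $V$ and all planted columns. The other array entries remain independent and uniform. If $\theta'$ agrees with $\theta$ exactly on $\Lambda$, the conditional mean of $L_{\theta'}$ is therefore $L_\Lambda$. There are at most $D^{s'-|\Lambda|}$ such $\theta'$.

On the event (13), for large $b$, the conditional mean of $\Xi_\theta$ is thus at most
$$\sum_{|\Lambda|\ge\omega s'}D^{-|\Lambda|}L_\Lambda\le2^{s'}e^{-\omega\gamma b/2+\zeta b}=e^{-4\zeta b+o(b)}.$$
Markov's inequality gives $P'_\theta(\Xi_\theta>e^{-2\zeta b})\le e^{-\Omega(b)}$. Since $P_\theta\le e^{o(b)}P'_\theta$, this event also has vanishing probability under $P_\theta$.

Let $\bar P=|\Theta|^{-1}\sum_\theta P_\theta$. The event $d\bar P/dP'_0<e^{-\zeta b}$ has $\bar P$-probability at most $e^{-\zeta b}$. Outside these two events, the posterior $\mu$ for the given design satisfies
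$$\mu\{\theta':\mathrm{ov}(\theta,\theta')\ge\omega\}\le e^{\zeta b+o(b)}\,\Xi_\theta\le e^{-\zeta b+o(b)}.$$
Given the observations, $\theta$ has law $\mu$. Since $\omega$ is arbitrary,
$$\mathbb E\sum_{\theta,\theta'}\mu(\theta)\mu(\theta')\,\mathrm{ov}(\theta,\theta')\longrightarrow0.\tag{14}$$

*Step 3: prediction.* Reveal the test value of $W$ to the learner. For every $\theta$, the test array $\xi$ is uniform and independent of $W$. The test input therefore does not change $\mu$.

The posterior probability of the label $y$ is $\sum_\theta\mu(\theta)g_{y,\theta}$, where
$$g_{y,\theta}=\Pr\big(Y=y\mid W,\ A=h_\theta(o(W),\xi)\big).$$
For fixed $W$, the function $g_{y,\theta}$ has mean $\Pr(Y=y\mid W)$. It is one symmetric function $g$, with values in $[0,1]$, applied to the $s'$ entries selected by $\theta$.

Suppose that $\theta$ and $\theta'$ agree in $j$ coordinates. Let $v_k$ be the variance of one order-$k$ term in the orthogonal (Hoeffding) decomposition of $g$. Then
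$$\operatorname{Cov}(g_{y,\theta},g_{y,\theta'}\mid W)=\sum_{k\ge1}\binom jkv_k\le\frac j{s'}\sum_{k\ge1}\binom{s'}kv_k\le\frac j{s'}.$$
By (14), each posterior label probability converges in $L^2$ to $\Pr(Y=y\mid W)$. The Bayes accuracy is therefore at most $1-e(W)+o(1)$. ∎

### B. Proof of the Theorem

**Upper bound.** Apply Lemma 2 to $\mathrm{Lin}(s,d)$, or Lemma 1 with $\Gamma=m\log C+\delta$ to a finite class. With probability at least $1-\eta-o(1)$, some $w\in\mathcal W$ has $T(h^\star\mid w)\le t+2\eta$.

On a fresh client, set $A_i=h^\star(X_i)$ and $W_i=w(X_i)$. By (3) and Assumptions 1 and 2, this law is feasible in (4) at $(t+2\eta,\delta,\beta)$. Some classifier $g\circ w$ thus has error at most $\varphi_Q(t+2\eta,\delta,\beta)$.

Step 4 of the algorithm selects among a bounded number of classifiers, using $n\to\infty$ independent examples. Hence
$$\limsup\mathcal R(\mathcal H)\le\varphi_Q(t+2\eta,\delta,\beta)+\eta.$$
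Let $\eta\to0$ and use Property 1(a).

**Lower bound.** Fix $t'\in(0,t)$ and a law of $(Z,Y,A,W)$ that is feasible at $(t',\delta,\beta)$. Use the law of $(\bar Y,\bar A,\bar W)$ as the test law, and generate each $X_i$ through the $\theta$-channel.

The same channel acts independently at every position, so data processing gives
$$\Delta\le T(A,W\mid Y)\le\delta.$$
Also $\operatorname{err}(h_\theta)=\Pr(\bar A\ne\bar Y)\le\beta$. Every $\theta$ therefore defines an admissible instance.

Reveal all the $W_i$ to the learner. Each client is a unit with $V_u=(Z,W)$, and by (1) its information is $T(A\mid W)\le t'$. Each validation example is a unit with information at most $\log C$. The total is at most
$$Kt'+n\log C=(t'/t+o(1))\,b.$$
Lemma 3 gives $\liminf\mathcal R(\mathrm{Lin}(s,d))\ge e(W)$. Take the supremum over feasible laws, let $t'\uparrow t$, and use Property 1(a).

This argument uses only the finite class $\{h_\theta:\theta\in\Theta\}$. Given any sequence $b\to\infty$, take $s=\lfloor\sqrt b\rfloor$ and $d=\lfloor se^{b/s}\rfloor$. Then $s\log(d/s)\le b$ and $s\log(d/s)\sim b$. Hence some sequence of classes with $\log|\mathcal H|\le b$ attains the limit. ∎

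## Appendix D: Proof of Theorem 2

Let $\pi\sim G$ and $Y\mid\pi\sim\pi$, and let $W$ be generated from $Y$ by a channel with finite output. Apply Property 1(b) with $m=1$ and $Z=\pi$. It yields a list variable $S$, also generated from $Y$ alone, with
$$e(S)=e(W),\qquad I(Y;\pi\mid S)\le I(Y;\pi\mid W).$$

Such list variables correspond to the vectors $\nu\ge0$ that satisfy the equality constraints in (6), through
$$\Pr(S\mid Y=c)=\frac{\nu_S\,\mathbf 1\{c\in S\}}{|S|\,p_c}.$$
Given $Y=c$, the law of $\pi$ has density $\gamma_c$ relative to $G$. Hence $I(Y;\pi\mid S)=\sum_S\nu_SI_S$, and
$$\varphi_G(t)=\sup\{e(W):I(Y;\pi\mid W)\le t\}.\tag{15}$$
The value of (6) is concave in $t$, so it is continuous on $(0,\infty)$.

**Lower bound.** Take $\nu$ feasible at some $t'<t$. In Lemma 3, let $A=Y$ and $W=S$, and treat each example as a unit. The information of a training example is $\mathbb E\log|S|-H(Y\mid S)$, computed with $Y$ drawn from its assigned vector.

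This is a continuous function of that vector. Its average over the examples therefore tends to $\sum_S\nu_SI_S\le t'$. The validation sample adds $o(b)$ to the total. Lemma 3 gives the lower bound $e(S)$, even if all the $\pi_k$ are known. Maximize over $\nu$ and let $t'\uparrow t$.

**Upper bound.** Fix $m\ge1$ and $\eta\in(0,1)$. Treat each client's unlabeled data as a group, and the labeled examples of each class as a group. Discard the clients smaller than $m_b$ and the labeled groups smaller than $\sqrt b$. This removes $o(b)$ examples. Let $n'$ be the number that remain, and let $G_b$ be the empirical law of their assigned vectors. Then $G_b\to G$.

Create $K'=\lfloor(1-\eta)n'/m\rfloor$ virtual clients. Each independently picks a group, with probability proportional to its size, and takes $m$ unused inputs from it. By Bernstein's inequality, a group of size $g$ runs out with probability at most $\exp(-\eta^2g/(2m))$. A union bound shows that, with probability $1-o(1)$, no group runs out.

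Up to this event, the virtual clients can be coupled with i.i.d. clients that have no side information, no feature shift, and label law $\int\pi^{\otimes m}\,dG_b(\pi)$. Lemma 2 is uniform in the client law. With probability at least $1-\eta-o(1)$, it gives a map $w\in\mathcal W$ with
$$T(Y\mid w)\le\frac{mt}{1-\eta}+2\eta.$$

Put $W_i=w(X_i)$. The pairs $(Y_i,W_i)$ are i.i.d. given $\pi$, so under $G_b$,
$$T(Y\mid W)=m\,I(Y_1;\pi\mid W_1)-I(Y;\pi\mid W).$$
The class counts of $Y$ are sufficient for $\pi$, and $W$ is generated from $Y$. Hence
$$I(Y;\pi\mid W)\le I(Y;\pi)\le C\log(m+1).$$
It follows that
$$I(Y_1;\pi\mid W_1)\le\frac t{1-\eta}+\frac{2\eta+C\log(m+1)}m.\tag{16}$$

The alphabet of $w$ is bounded independently of $b$. Conditional entropy is jointly continuous in the prior and the channel, both of which range over compact sets. Replacing $G_b$ by $G$ therefore changes the left side of (16) by $o(1)$, uniformly over channels.

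Now apply (15) and select a classifier on the validation sample. Finally, let $\eta\to0$ and $m\to\infty$. This learner never uses the $\pi_k$. ∎

## Appendix E: Proof of Theorem 3

Take $\nu\ge0$ satisfying the equality constraints in (6), with $\sum_S\nu_S\log|S|<\tau$. Use the instances of Appendix D, with $A=Y$ and $W=S$.

We may present the labeled and unlabeled collections in independent uniformly random orders. Condition on the event that both count vectors are within $o(b)$ of $Np$ and $Mp$. For a suitable deterministic tolerance, this event has probability $1-o(1)$. Conditioning therefore changes the risk by $o(1)$.

After shuffling, label sequences with the same counts are equally likely. A type class of length $k$ and type $\hat p$ has $p^{\otimes k}$-probability at least [19, Ch. 11]
$$(k+1)^{-C}\exp\big(-k\,\mathrm{KL}(\hat p\|p)\big).$$
For the retained types this is $e^{-o(b)}$, because $\mathrm{KL}(\hat p\|p)\le\|\hat p-p\|_1/\min_cp_c$. The conditioned design is thus at most $e^{o(b)}$ times the simple design in which all labels are i.i.d. with law $p$.

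In that simple design, a labeled or validation example has information $\sum_S\nu_S\log|S|$. An unlabeled example has information zero, since its label is uniform on $S$ given $S$. The total is
$$(N+n)\sum_S\nu_S\log|S|\le(1-\gamma)b$$
for some $\gamma\in(0,1)$ and all large $b$.

Lemma 3 gives the lower bound $\sum_S\nu_S(1-1/|S|)-o(1)$. By continuity of the linear program's value, the supremum over the admissible $\nu$ is $\varphi_{\rm lab}(\tau)$. ∎

## References

[1] Z. Wang, X. Wang, R. Sun, and T.-H. Chang, "Federated semi-supervised learning with class distribution mismatch," arXiv:2111.00010, 2021.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

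[4] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," *NeurIPS*, 2020.

[5] W. Jeong, J. Yoon, E. Yang, and S. J. Hwang, "Federated semi-supervised learning with inter-client consistency and disjoint learning," *ICLR*, 2021.

[6] S. Ben-David, T. Lu, and D. Pál, "Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning," *COLT*, 2008.

[7] N. Lu, Z. Wang, X. Li, G. Niu, Q. Dou, and M. Sugiyama, "Federated learning from only unlabeled data with class-conditional-sharing clients," *ICLR*, 2022.

[8] M. Roberts, P. Mani, S. Garg, and Z. C. Lipton, "Unsupervised learning under latent label shift," *NeurIPS*, 2022.

[9] C. Louizos, M. Reisser, and D. Korzhenkov, "A mutual information perspective on federated contrastive learning," *ICLR*, 2024.

[10] R. A. Vandermeulen and C. D. Scott, "An operator theoretic approach to nonparametric mixture models," *Ann. Statist.*, 2019.

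[11] C. Tosh, A. Krishnamurthy, and D. Hsu, "Contrastive estimation reveals topic posterior information to linear models," *J. Mach. Learn. Res.*, 2021.

[12] A. Chen, C. Gentile, H. Kaplan, and T. Koren, "Supervised learning with hidden correspondences," arXiv:2612.02241, 2026.

[13] D. Haussler, M. Kearns, and R. E. Schapire, "Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension," *Mach. Learn.*, 1994.

[14] C. Luneau, J. Barbier, and N. Macris, "Information theoretic limits of learning a sparse rule," *NeurIPS*, 2020.

[15] J. Niles-Weed and I. Zadik, "It was 'all' for 'nothing': Sharp phase transitions for noiseless discrete channels," arXiv:2102.12422, 2021.

[16] S. Watanabe, "Information theoretical analysis of multivariate correlation," *IBM J. Res. Develop.*, 1960.

[17] X. Ji, J. F. Henriques, and A. Vedaldi, "Invariant information clustering for unsupervised image classification and segmentation," *ICCV*, 2019.

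[18] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[19] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[20] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," *CCC*, 2009.

[21] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Realizable learning is all you need," *COLT*, 2022.

[22] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[23] Y. Steinberg, "Resolvability theory for the multiple-access channel," *IEEE Trans. Inf. Theory*, 1998.

[24] M. Feder and N. Merhav, "Relations between entropy and error probability," *IEEE Trans. Inf. Theory*, 1994.

[25] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, 1971.
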